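# What the Focused Information Criterion Selects in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The focused information criterion (FIC) ranks submodels by their estimated mean squared error for one quantity, the focus. We determine the outcome of this search in linear regression when the number $q$ of covariates diverges. The bias of a submodel can then be cancelled at almost no cost in variance, and the selected estimator reduces to a scalar transformation of the pilot estimate of the focus. With a least-squares pilot, the classical FIC soft-thresholds the full-model estimate at one standard error. With a general pilot and prediction for a new individual, there is a phase transition at $q\asymp n^{3/2}$. Below it, the minimal risk is given, with its exact constant, by an $\ell_3$ norm. Above it, any given linear estimator with variance of order $1/n$ is reproduced by a submodel. On both sides, the FIC multiplies the pilot prediction by a factor that does not depend on the focus. We deduce the limit distribution of the Lasso-based FIC estimator and show that no estimator can approach the risk of the best submodel.

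Keywords: Focused information criterion; High-dimensional data; Oracle risk; Phase transition; Post-selection estimator.

Running headline: What the FIC selects

## 1 Introduction

We determine which estimator results from minimizing the focused information criterion over all least-squares submodels when the number of covariates tends to infinity. Focused selection aims to lower the mean squared error (MSE) by giving each quantity of interest its own model. Whether it succeeds depends on the minimizer of the criterion. We find that the selected variables change with the focus, but that the selected estimator is a simple function of the pilot estimate used to assess the bias.

As an example, take $q\ge n$ independent Gaussian covariates, of which $s$ have coefficients of order $n^{-1/2}$, and predict the mean response of a new individual. The true model has an MSE of order $s/n$. We show that the best submodel has an MSE of order at most $s^{1/4}/n$, and of order $1/n$ once $q\ge n^{3/2}$. Yet no estimator improves on the order $s/n$. The best submodel owes its accuracy to a cancellation that the data cannot locate. The FIC finds instead a submodel in which this cancellation occurs for the pilot.

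Claeskens and Hjort (2003) introduced the FIC, and Hjort and Claeskens (2003) obtained the limit distribution of the selected estimator for fixed $q$. Claeskens and Hjort (2026) review the later developments, which include exact finite-sample criteria (Hjort, 2026) and focused ridge regression (Hellton and Hjort, 2018). Our starting point is Gueuning and Claeskens (2017), who derived the criterion for a given submodel when $q$ diverges. They observed that the selected models are very small, that many models with three variables have a lower MSE than a true model with twenty, and that the gain over the Lasso is large in some settings and negligible in others. It is known that the bias of a wrong model can vanish for a particular focus (Hjort, 2026, Sec. 2). To our knowledge, neither the minimum nor the minimizer of the criterion has been determined for diverging $q$.

For a global loss, penalized selection attains the risk of the best submodel up to a logarithmic factor (Birgé and Massart, 2001). Adaptation results for a single linear functional use other benchmarks, such as worst-case risks over parameter classes (Cai and Low, 2005). Our results show that the benchmark of the FIC is out of reach by a polynomial factor.

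Two ideas come from other areas. Section 4 uses the ratio rule of Dantzig (1957) for the knapsack problem. Section 5 uses the smallness of the cells cut out by random hyperplanes; see Powell and Whitehouse (2016) and Baccelli and O'Reilly (2019).

Section 2 sets up the problem. Section 3 treats the classical FIC. Sections 4 and 5 treat a general pilot below and above the threshold. Section 6 gives the risk of the best submodel and the limit distribution of the Lasso-based procedure, and Section 7 discusses the scope of the results. The proofs are in Section 8.

## 2 Model, notation and the selection problem

### 2.1 Notation and framework

We observe
$$Y=X\gamma+\epsilon,\qquad \epsilon\sim\mathcal N_n(0,I),\qquad \gamma=\delta/\sqrt n\in\mathbb R^q .$$
The error variance is known and scaled to one. The columns of $X$ are $X_1,\dots,X_q$, and $G=X^\top X/n$. The focus is $\mu=x^\top\gamma$. Subscripts $S$ denote subvectors, sets of columns and principal submatrices. We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $B\ge1$ for a fixed constant. Limits are taken as $n\to\infty$.

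A submodel is a set $S\subseteq\{1,\dots,q\}$ for which $X_S$ has full column rank. Its estimator of the focus is $\hat\mu_S=a_S^\top Y$, with variance $v(S)/n$, where
$$a_S=X_S(X_S^\top X_S)^{-1}x_S,\qquad v(S)=n\|a_S\|^2=x_S^\top G_S^{-1}x_S,\qquad a_\emptyset=0 .$$
The vector $a_S$ is the shortest point in the intersection of the hyperplanes $\{a:X_j^\top a=x_j\}$, $j\in S$. Hence
$$S'\subseteq S\ \Longrightarrow\ v(S')\le v(S),\quad\text{with equality only if }a_{S'}=a_S. \tag{1}$$

### 2.2 The criteria

For $m\in\mathbb R^n$ and $t\in\mathbb R$, define
$$F(S)=n(a_S^\top m-t)^2+v(S). \tag{2}$$
For $(m,t)=(X\gamma,x^\top\gamma)$ this is $\mathrm{MSE}(S)=n\,\mathrm E\{(\hat\mu_S-\mu)^2\mid X,x\}$. For $(m,t)=(X\tilde\gamma,x^\top\tilde\gamma)$, with $\tilde\gamma$ a pilot estimator, it is the plug-in FIC of Gueuning and Claeskens (2017, eq. (7)). We call $\hat S$ a *near-minimizer* if $F(\hat S)\le\{1+o_P(1)\}\min_SF(S)$.

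If $G$ is invertible, let $\hat\mu_w$ and $v_w$ refer to the full, or wide, model. The classical FIC corrects the estimated squared bias for its variance. Its unbiased and truncated forms are
$$\begin{aligned}\mathrm{FIC}^u(S)&=v(S)+n(\hat\mu_S-\hat\mu_w)^2-v_w+v(S),\\ \mathrm{FIC}^t(S)&=v(S)+\{n(\hat\mu_S-\hat\mu_w)^2-v_w+v(S)\}_+ .\end{aligned}$$
The truncated form is the standard one (Claeskens and Hjort, 2026, Sec. 2.1).

## 3 FIC selection with a least-squares pilot

In this section $X$ and $x$ are nonrandom, and $\|x\|=1$ without loss of generality. We use the following conditions.

(A1) $q\to\infty$, $G_{jj}=1$, and the eigenvalues of $G$ lie in $[1/B,B]$.

(A2) $\|G\delta\|_\infty\le B$.

(A3) $\|x\|_\infty(\sqrt{\log q}+|x^\top\delta|)\to0$.

Condition (A2) expresses local misspecification. Condition (A3) requires the focus to depend on many coefficients, none of them dominant.

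The first lemma shows that one can move between submodels in small steps.

**Lemma 1.** *Let $c\in\mathbb R^q$ and $M(S)=x_S^\top G_S^{-1}c_S$. Let the eigenvalues of $G_T$ lie in $[1/B,B]$.*

*(a) Every nonempty $S\subseteq T$ contains a $j$ with $|M(S)-M(S\setminus j)|\le B^3\|x\|_\infty\|c\|_\infty$.*

*(b) Suppose that $x_jc_j>0$ on $T$. Let $t,R>0$ be such that $\sum_{j\in T\setminus S}x_jc_j\ge R$ for every $S\subseteq T$ with $M(S)<t$. Then some $S\subseteq T$ satisfies*
$$0\le M(S)-t\le 4B^5R^{-1}\|x_T\|\,\|c_T\|\max_{j\in T}x_jc_j .$$

**Theorem 1.** *Assume (A1) to (A3) and write $\mathrm{se}=(v_w/n)^{1/2}$. If $\hat S^u$ and $\hat S^t$ minimize $\mathrm{FIC}^u$ and $\mathrm{FIC}^t$ over all submodels, then*
$$\hat\mu_{\hat S^u}=\hat\mu_w+o_P(\mathrm{se}),\qquad \hat\mu_{\hat S^t}=\operatorname{sign}(\hat\mu_w)\,(|\hat\mu_w|-\mathrm{se})_++o_P(\mathrm{se}).$$
*Moreover, $v(\hat S^u)$ and $\mathrm{FIC}^t(\hat S^t)$ are both $o_P(v_w)$.*

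The search over $2^q$ models is thus equivalent either to no selection or to soft-thresholding of one number. If $|\mu|/\mathrm{se}\to\infty$, the standardized error of the truncated FIC is asymptotically $\mathcal N(\mp1,1)$. Its second moment is twice that of the wide model, while the reported FIC value is negligible compared to the risk of the wide model.

The proof uses only the vector $X^\top Y/\sqrt n\sim\mathcal N_q(G\delta,G)$. Theorem 1 therefore also describes the limit experiment of Claeskens and Hjort (2003) for general parametric models, with their $Q^{-1}$ and $\omega$ in place of $G$ and $x$.

## 4 FIC selection with a general pilot below the threshold

We now allow $q>n$ and let $x$ be the random covariate vector of a new individual. Consider (2) and put $c=X^\top m/n$. Let $\rho>0$ be a scale for $t$, and let $h\in\mathbb R^n$ be a further vector. We assume that $(X,m,\rho,h)$ is independent of $x$. The target $t$ may depend on $x$ in any way. Define
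$$v_0=(\rho/\|c\|_3)^{3/2},\qquad \Delta=v_0\|c\|_\infty/\rho .$$

(B1) The $x_j$ have a fixed common density $f$, continuous at zero, with $f_0=f(0)>0$. The conditional density of each $x_j$ given the other coordinates is at most $B$. For all functions $g_j$, $\operatorname{Var}\sum_jg_j(x_j)\le B\sum_j\operatorname{Var}g_j(x_j)$.

(B2) Both $|t|/\rho$ and $\rho/|t|$ are $O_P(1)$. Furthermore $\Delta=o_P(1)$, $v_0=o_P(n\rho^2)$ and $n\rho^2\Delta^4=o_P(v_0^3)$.

(B3) With probability tending to one, $\max_jG_{jj}\le B$. There is a correlation matrix $\Sigma$ with $\lambda_{\min}(\Sigma)\ge1/B$ and $\max_i\sum_j|\Sigma_{ij}|\le B$ such that, for each $K$,
$$\max\{\|G_S-\Sigma_S\|:\|x_S\|^2\le Kv_0\}=o_P(1).$$

The last two requirements of (B1) hold for independent coordinates with a bounded density. They also hold for $x\sim\mathcal N_q(0,\Sigma)$ with $\Sigma$ as in (B3). For the variance bound, expand the $g_j$ in Hermite polynomials and use that entrywise powers of a correlation matrix have no larger norm than the matrix itself. Condition (B2) asks that the signal be spread over many coordinates; it is verified in two examples in Section 6. The threshold enters through (B3).

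**Lemma 2.** *Assume (B1), and let the rows of $X$ be independent $\mathcal N_q(0,\Sigma)$ with $\Sigma$ as in (B3). If $\log q=o(n)$ and $q^2v_0=o_P(n^3)$, then (B3) holds.*

**Theorem 2.** *Under (B1) to (B3),*
$$\min_SF(S)=\{1+o_P(1)\}\,v^*,\qquad v^*=\Big(\frac{8}{9f_0}\Big)^{1/2}\Big(\frac{|t|}{\|c\|_3}\Big)^{3/2}. \tag{3}$$
*Every near-minimizer satisfies $a_{\hat S}^\top m=t+o_P(\sqrt{v_0/n})$ and, with $d=X^\top h/n$,*
$$a_{\hat S}^\top h=t\,\frac{\sum_jc_j|c_j|d_j}{\sum_j|c_j|^3}+o_P\Big(\rho\,\frac{\|d\|_3}{\|c\|_3}\Big). \tag{4}$$

For the FIC with $h=Y-X\tilde\gamma$, the leading term of $\hat\mu_{\hat S}$ is therefore
$$\hat\kappa\,x^\top\tilde\gamma,\qquad \hat\kappa=\frac{\sum_jc_j|c_j|\,X_j^\top Y/n}{\sum_j|c_j|^3}.$$
The factor $\hat\kappa$ does not involve $x$.

The proof also identifies the selected variables. Up to a negligible share of $\|x_{\hat S}\|^2$, they are those for which $x_j/c_j$ has the sign of $t$ and is small in absolute value. A covariate is thus chosen because the new individual has a value close to zero, with a convenient sign.

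## 5 FIC selection with a general pilot above the threshold

### 5.1 Submodels reproduce linear estimators

The next lemma concerns a nonrandom design.

**Lemma 3.** *Let $a\in\mathbb R^n$ and a unit vector $u$ be given. Suppose that for a fixed $\alpha\in(0,1)$ there are disjoint index sets $J_1,J_2$ such that:*

*(i) the $x_j$, $j\in J_1\cup J_2$, are independent, with densities at least $\alpha$ on $[X_j^\top a-\alpha,X_j^\top a+\alpha]$;*

*(ii) $\|X_j\|\le\sqrt n/\alpha$ on $J_1\cup J_2$;*

*(iii) for every unit vector $e$, each of $J_1,J_2$ contains at least $\alpha q$ indices with $|X_j^\top e|\ge\alpha$.*

*If $q/n^{3/2}\to\infty$, there is a random submodel $S$ with $\|a_S-a\|=O_P(n/q)$ and $u^\top(a_S-a)=O_P(1/q)$.*

We apply it under the following condition.

(C1) The rows of $X$ and the vector $x$ are independent $\mathcal N_q(0,\Sigma)$, with $\Sigma_{jj}=1$ and $\lambda_{\min}(\Sigma)\ge1/B$. The random vector $b\in\mathbb R^q$ is such that $(X,Y,b)$ is independent of $x$.

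The largest eigenvalue is unrestricted, so equicorrelated designs and factor models are included.

**Theorem 3.** *Assume (C1).*

*(a) Let $q/n^{3/2}\to\infty$, and let $a$ be a function of $(X,b,x^\top b)$ with $\|a\|=O_P(n^{-1/2})$. Then*
$$\min_S\|a_S-a\|=O_P(n/q)=o_P(n^{-1/2}).$$

*(b) Let $q/n^{3/2}\to0$ and $\max_i\sum_j|\Sigma_{ij}|\le B$, and let $a$ be nonrandom with $\|a\|=n^{-1/2}$. Then*
$$\min_S\|a_S-a\|=\{1-o_P(1)\}\|a\|.$$

Below the threshold, no submodel approximates the estimator $a^\top Y$ appreciably better than the empty model does. Above it, some submodel reproduces its weights, and hence its standard error.

### 5.2 The selected estimator

Take $m=Xb$ and $t=x^\top b$. Completing the square in (2) gives
$$F(S)=F^*+n\|a_S-a^*\|^2+n\{m^\top(a_S-a^*)\}^2, \tag{5}$$
where
$$a^*=\frac{t\,m}{1+\|m\|^2},\qquad F^*=\frac{nt^2}{1+\|m\|^2}.$$
Thus $F^*$ is the minimum of the criterion over all linear estimators. For a pilot computed from the same responses we use one more condition.

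(C2) For some $D\ge1$ there are at most $e^D$ orthogonal projections $P_i$, of rank at most $D$ and depending only on $X$, and maps $g_i$, such that with probability tending to one $\tilde\gamma=g_i(X,P_iY)$ for some $i$.

Consider a unique Lasso solution with at most $k$ nonzero coefficients and a penalty chosen in any way from a fixed grid of $N$ values. It satisfies (C2) with $D=k\log(eq)+\log N$, by indexing over supports and penalties.

**Theorem 4.** *Assume (C1), $q/n^{3/2}\to\infty$, $F^*=O_P(1)$ and $\|m\|=O_P(n)$. Then*
$$\min_SF(S)=F^*+O_P(n^3/q^2).$$
*If $b=\tilde\gamma$ satisfies (C2) and the near-minimizer $\hat S$ is a function of $(X,x,\tilde\gamma)$, then*
$$\hat\mu_{\hat S}=\frac{Y^\top X\tilde\gamma}{1+\|X\tilde\gamma\|^2}\;x^\top\tilde\gamma+o_P\Big(\frac{\|X(\tilde\gamma-\gamma)\|+\sqrt D}{\sqrt n}\Big).$$

The whole search now amounts to one ridge regression of the responses on the fitted values of the pilot. When the Lasso has its usual prediction error, the remainder is of smaller order than the Lasso rate $\sqrt{k\log q/n}$, provided $\log N=O(k\log q)$.

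## 6 Practical consequences

In this section the entries of $X$ and $x$ are independent standard normal variables and $q\ge n$. The active set $S_0$ has size $s\to\infty$. We write $\nu=\mathrm E|Z|^3=\sqrt{8/\pi}$ for a standard normal $Z$.

### 6.1 The best submodel and its unattainability

**Corollary 1.** *Let $s\log q=O(n)$, $\|\delta\|^2\asymp\|\delta\|_3^3\asymp s$ and $\|\delta\|_\infty=O(\log s)$. Up to a factor $1+o_P(1)$,*
$$\min_S\mathrm{MSE}(S)=\begin{cases}\dfrac{(8\sqrt{2\pi}/9)^{1/2}\,|\mu|^{3/2}}{(\|\gamma\|_3^3+\nu qn^{-3/2}\|\gamma\|^3)^{1/2}}&\text{if }q/n^{3/2}\to0,\\[3mm] \mu^2/\|\gamma\|^2&\text{if }q/n^{3/2}\to\infty.\end{cases}$$
*For every $q$, the minimum is in probability of exact order*
$$r_n=\max\{1,\min(s^{1/4},n^{3/4}q^{-1/2})\}.$$
*These statements also hold when the $\delta_j$, $j\in S_0$, are independent $\mathcal N(0,1)$. In that case every estimator $\hat\mu$, even one that knows $S_0$, satisfies for all $\eta>0$*
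$$\limsup_n\ \mathrm P\{n(\hat\mu-\mu)^2\le\eta s\}\le2\sqrt\eta .$$

Every procedure therefore loses a factor of order at least $s/r_n\ge s^{3/4}$ to the best submodel. Least squares on $S_0$ loses no more than $s/r_n$. Small submodels that beat the true model, as in Figure 1 of Gueuning and Claeskens (2017), are the rule, but their advantage cannot be realized. Once $q\sqrt s\gg n^{3/2}$, the minimal risk is determined by the inactive covariates.

### 6.2 The Lasso as pilot

Let $\tilde\gamma$ minimize $\|Y-Xb\|^2/(2n)+\lambda\|b\|_1$, with $\lambda=2\sqrt{\log q/n}$.

**Corollary 2.** *Let $s^2=o(n)$ and $\log q=o(s^{3/4})$, and let $q/n^{3/2}$ tend to $0$ or to $\infty$. Suppose that $|\gamma_j|=\lambda(1+W_j)$ on $S_0$, with $1\le W_j\le B$, and that*
$$s^{-1}\sum_{j\in S_0}W_j^i\to w_i\quad(i=1,2,3),\qquad \nu q\sqrt s/n^{3/2}\to\zeta\in[0,\infty].$$
*Put*
$$k=\frac{w_2+\zeta w_1w_2^{1/2}}{w_3+\zeta w_2^{3/2}},$$
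*with $k=w_1/w_2$ if $\zeta=\infty$. Let $\hat S$ be a near-minimizer of the FIC that is a function of $(X,x,\tilde\gamma)$. Then $\hat\mu_{\hat S}=(1+k)\,x^\top\tilde\gamma+o_P(\lambda\sqrt s)$, and*
$$\frac{\hat\mu_{\hat S}-\mu}{\lambda\sqrt s}\xrightarrow{d}\mathcal N(0,\,1-2kw_1+k^2w_2),\qquad \frac{x^\top\tilde\gamma-\mu}{\lambda\sqrt s}\xrightarrow{d}\mathcal N(0,1).$$
*The support of $\tilde\gamma$ equals $S_0$ with probability tending to one, whereas $|\hat S\cap S_0|=O_P(s^{3/4})$.*

Since $w_2/w_3\le k\le w_1/w_2$, the first limit variance lies in $[1-w_1^2/w_2,\,1)$. The FIC thus improves on the Lasso by undoing part of its shrinkage. The limit variance vanishes exactly when the active coefficients have asymptotically equal magnitudes. Otherwise the squared error of the FIC exceeds that of least squares on the Lasso support by a factor of order $\log q$.

This agrees with the simulations of Gueuning and Claeskens (2017). Their gains are large in Cases 1 and 2, where the magnitudes are equal, and small in Cases 3 and 4, where they decay. The comparison is only qualitative, since those simulations use a stepwise search and do not satisfy our asymptotic conditions.

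## 7 Extensions and discussion

The results share one mechanism. A scalar bias imposes a single constraint on exponentially many submodels. Meeting it is cheap, so the minimal FIC value can be far below the actual squared error, and the pilot determines the outcome. The FIC value of the winner should then not be reported as its precision, and the selected variables should not be read as the relevant ones for that individual.

The theorems concern minimizers or near-minimizers over all least-squares submodels. They do not cover short prespecified lists of models, searches that stop far from the minimum, or desparsified estimators in submodels with more than $n$ variables. The submodels constructed in Lemma 3 have size $n$, so a cap on the model size may change the minimum in Theorem 4. A focus concentrated on a few coefficients is also excluded. In the window $q\asymp n^{3/2}$ we obtain the order of the minimal risk, but neither its constant nor the limit of the selected estimator.

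## 8 Proofs

Besides standard Gaussian inequalities, we use two published results.

*Paving* (Marcus et al., 2015, Theorem 6.1). For every $\eta>0$ there is an $r$ such that the index set of every symmetric matrix $A$ with zero diagonal can be partitioned into $r$ sets $P$ with $\|A_P\|\le\eta\|A\|$.

*Uniform deviations* (symmetrization and Dudley's bound; see Vershynin, 2018, Sec. 8.3). Let $\mathcal A$ be a class of sets with Vapnik–Chervonenkis dimension $V$. Let the $Z_j$ be independent, and let $N$ count those that fall in the union of $\mathcal A$. Then
$$\mathrm E\sup_{A\in\mathcal A}\Big|\sum_j\{1_A(Z_j)-\mathrm P(Z_j\in A)\}\Big|\le C\sqrt{V\,\mathrm EN}. \tag{6}$$
Half-spaces and slabs in $\mathbb R^n$ have $V=O(n)$.

### 8.1 Proofs for Theorem 1

*Proof of Lemma 1.* Block inversion gives, for $j\in S$ and $j\in T\setminus S$ respectively,
$$M(S)-M(S\setminus j)=\frac{(G_S^{-1}x_S)_j(G_S^{-1}c_S)_j}{(G_S^{-1})_{jj}},$$
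$$M(S\cup j)-M(S)=\frac{(x_j-G_{jS}G_S^{-1}x_S)(c_j-G_{jS}G_S^{-1}c_S)}{G_{jj}-G_{jS}G_S^{-1}G_{Sj}}.$$
Both denominators are at least $1/B$. By the Cauchy–Schwarz inequality, the absolute values of the first expression sum to at most $B^3\|x_S\|\|c_S\|\le B^3|S|\,\|x\|_\infty\|c\|_\infty$. This proves (a).

Since $\|G_{T\setminus S,S}G_S^{-1}\|\le B^2$, the absolute values of the second expression sum to at most $A=4B^5\|x_T\|\|c_T\|$. If $M(S)<t$, some $j\in T\setminus S$ therefore changes $M$ by at most $(A/R)x_jc_j$. Start from the empty set and add such indices as long as $M(S)<t$. The hypothesis implies $M(T)\ge t$, so the procedure stops. The overshoot is at most the last step. □

*Proof of Theorem 1.* Take $c=X^\top Y/\sqrt n\sim\mathcal N_q(G\delta,G)$, so that $M(S)=\sqrt n\hat\mu_S$. We have $v_w\in[1/B,B]$ and $t_w:=\sqrt n\hat\mu_w=x^\top\delta+O_P(1)$. By (A2) and (A3), $\|x\|_\infty\|c\|_\infty=o_P(1)$.

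*Step 1: a submodel with negligible variance reproduces $t_w$.* Choose $L$ with $L/(1+|x^\top\delta|)\to\infty$ and $L\|x\|_\infty\to0$. Put $p=\mathrm E(Z-B)_+$ and $\eta=p/(128B)$.

Let $I_i=\{j:2^{-i-1}<|x_j|/\|x\|_\infty\le2^{-i}\}$ for $i\ge0$. Since $1=\|x\|^2\le\|x\|_\infty\sum_i2^{-i}\|x_{I_i}\|_1$, some $I_i$ has $\|x_{I_i}\|_1\ge1/(2\|x\|_\infty)$. Pave $G_{I_i}-I$ into a bounded number of blocks of norm at most $\eta$. For large $n$, one block contains a set $P$ with $L\le\|x_P\|_1\le2L$. This set satisfies
$$\|G_P-I\|\le\eta,\qquad \|x_P\|\sqrt{|P|}\le4L,\qquad \|x_P\|^2\le2L\|x\|_\infty\to0,\qquad |P|\to\infty .$$

Each of the two sums $\sum_{j\in P}(\pm x_jc_j)_+$ has mean at least $pL$, and $\mathrm E\|c_P\|^2\le2B^2|P|$. By the Gaussian Poincaré inequality, these sums and $\|c_P\|$ have variances at most $B$. With probability tending to one, both sums therefore exceed $pL/2$ and $\|x_P\|\|c_P\|\le8BL$. On this event, every $S\subseteq P$ satisfies
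$$|M(S)-x_S^\top c_S|\le2\eta\cdot8BL=pL/8 .$$

Also $|t_w|\le pL/4$ with probability tending to one. Suppose $t_w>0$; otherwise replace $c$ by $-c$. Lemma 1(b) applies with $T=\{j\in P:x_jc_j>0\}$, $t=t_w$ and $R=pL/8$. It yields a submodel with
$$M(S)=t_w+o_P(1),\qquad v(S)\le B\|x_P\|^2=o(1). \tag{7}$$

*Step 2: the unbiased criterion.* We have $\mathrm{FIC}^u(S)+v_w=\{M(S)-t_w\}^2+2v(S)$. By (7), both terms are $o_P(1)$ at the minimizer.

*Step 3: the truncated criterion.* Write $\hat S=\hat S^t$. By (7), $\mathrm{FIC}^t(\hat S)=o_P(1)$. Hence $v(\hat S)=o_P(1)$ and $|M(\hat S)-t_w|\le\sqrt{v_w}+o_P(1)$.

If $|t_w|\le\sqrt{v_w}$, the empty model has criterion zero. Then $v(\hat S)=0$ and $M(\hat S)=0$, as claimed.

Otherwise assume by symmetry that $t^\circ=t_w-\sqrt{v_w}>0$. We already have $M(\hat S)\ge t^\circ-o_P(1)$. Fix $\eta'\in(0,B^{-1/2})$ and suppose that $M(\hat S)>t^\circ+\eta'$. By Lemma 1(a), we can delete the elements of $\hat S$ one at a time, with steps that are uniformly $o_P(1)$, until $M=0$. With probability tending to one, this path contains a set $S'$ with $M(S')\in[t^\circ+\eta'/2,t^\circ+\eta']$. The truncated term vanishes at $S'$, because $v(S')\le v(\hat S)=o_P(1)$. Since $M(S')\ne M(\hat S)$, (1) gives
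$$\mathrm{FIC}^t(S')=v(S')<v(\hat S)\le\mathrm{FIC}^t(\hat S),$$
a contradiction. Thus $M(\hat S)=t^\circ+o_P(1)$. □

### 8.2 Proofs for Theorem 2

*Proof of Lemma 2.* Since $\log q=o(n)$, $\max_j|G_{jj}-1|=o_P(1)$, and we may take $B\ge2$. Choose a nonrandom $\bar v$ with $v_0=o_P(\bar v)$ and $q^2\bar v=o(n^3)$.

For $|S|=k$, the density of $x_S$ is at most $B^k$ by (B1). The volume of a ball then gives $\mathrm P(\|x_S\|^2\le\bar v)\le B^k(2\pi e\bar v/k)^{k/2}$. A $1/4$-net of the sphere and the chi-squared tail bound give $\mathrm P(\|G_S-\Sigma_S\|>\eta)\le2\cdot9^ke^{-c_\eta n}$ for some $c_\eta>0$. The two events are independent, and there are at most $(eq/k)^k$ sets of size $k$. The probability that both occur for some $S$ is thus at most
$$2e^{-c_\eta n}\sum_{k\ge1}(k_0/k)^{3k/2}\le2e^{-c_\eta n+3k_0/2},\qquad k_0=C(q^2\bar v)^{1/3}=o(n).\qquad\square$$

*Proof of Theorem 2.* All moments are conditional on $(X,m,\rho,h)$. Put $u=(v_0/\rho)c$, $\theta=t/\rho$ and $M(S)=x_S^\top G_S^{-1}u_S$. Then $\|u\|_3^3=v_0$, $\|u\|_\infty=\Delta$ and
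$$F(S)=n\rho^2v_0^{-2}\{M(S)-\theta v_0\}^2+v(S). \tag{8}$$
The last two parts of (B2) imply $\Delta^2=o_P(v_0)$. Define $\tau$ by $f_0\tau|\tau|/2=\theta$, so that $v^*=f_0|\tau|^3v_0/3$.

If $d=0$, (4) is trivial. Let $z$ stand for either $u$ or $v_0^{1/3}d/\|d\|_3$, so that $\|z\|_3^3=v_0$. Define
$$\mathcal S_K=\{S:\|x_S\|^2\le Kv_0\},\qquad T_L=\{j:|x_j|\le L|u_j|\}.$$
By (B2) we may work on an event of arbitrarily high probability on which $|\tau|$ lies in a fixed compact subset of $(0,\infty)$. The constants $K,L\ge1$ are then chosen large.

*Step 1: localization.* By (B3), with probability tending to one, the eigenvalues of $G_S$ lie in $[1/(2B),2B]$ for all $S\in\mathcal S_K$. A submodel outside $\mathcal S_K$ contains either an index with $x_j^2>Kv_0/2$ or a subset $S'\in\mathcal S_K$ with $\|x_{S'}\|^2>Kv_0/2$. By (1),
$$S\notin\mathcal S_K\ \Longrightarrow\ v(S)\ge Kv_0/(4B). \tag{9}$$
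Next, $\|z_S\|^2\le\|x_S\|^2+\sum_jz_j^2\,1\{|x_j|\le|z_j|\}$, and the last sum has mean at most $2Bv_0$. Hence
$$\max_{S\in\mathcal S_K}\|z_S\|^2=O_P(v_0). \tag{10}$$

*Step 2: correlations are negligible.* We claim that
$$\|(G_S-I)g\|=o_P(\sqrt{v_0}), \tag{11}$$
uniformly over $S\in\mathcal S_K$ and over $g\in\mathbb R^S$ supported on $S\cap T_L$ with $|g_j|\le L|u_j|$.

By (B3) and (10), it suffices to treat $H=\Sigma-I$ in place of $G-I$. Put $\beta_i=\sum_{j\in T_L}|H_{ij}|u_j^2$. By the Cauchy–Schwarz inequality, for every $R>0$,
$$\frac{\|H_Sg\|^2}{BL^2}\le\sum_{i\in S}\beta_i\le\frac{Kv_0}{R}+\sum_i\beta_i\,1\{x_i^2\le R\beta_i\}.$$
As $H_{ii}=0$, the variable $\beta_i$ is a function of the coordinates other than $x_i$. The last sum therefore has mean at most $2B\sqrt R\sum_i\mathrm E\beta_i^{3/2}$. By Jensen's inequality,
$$\sum_i\mathrm E\beta_i^{3/2}\le\sqrt B\sum_{i,j}|H_{ij}||u_j|^3\,\mathrm P(j\in T_L)\le2B^{5/2}L\Delta v_0=o_P(v_0).$$
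Since $R$ is arbitrary, (11) follows.

Apply (11) to the part of $u_S$ on $T_L$. The remaining part has norm at most $\sqrt{Kv_0}/L$, and $L$ is arbitrary. Thus $\|(G_S-I)u_S\|=o_P(\sqrt{v_0})$ uniformly on $\mathcal S_K$, and
$$\max_{S\in\mathcal S_K}|M(S)-x_S^\top u_S|=o_P(v_0). \tag{12}$$

*Step 3: threshold sets.* For $y\ne0$, let $S_y=\{j:u_j\neq0,\ 0<x_j/(yu_j)<1\}$. Uniformly for bounded $y$,
$$\begin{aligned}\sum_{j\in S_y}x_j^2&=\tfrac13f_0|y|^3v_0+o_P(v_0),\\ \sum_{j\in S_y}x_jz_j&=\tfrac12f_0\,y|y|\sum_ju_j|u_j|z_j+o_P(v_0).\end{aligned} \tag{13}$$
For fixed $y$, the means have this form because $f$ is continuous at zero, $\Delta=o_P(1)$ and $\sum_ju_j^2|z_j|\le v_0$. By (B1), the variances are bounded by constants times $\sum_j|u_j|^5$ and $\sum_j|u_j|^3z_j^2$. By Hölder's inequality, both are at most $\Delta^2v_0=o_P(v_0^2)$. After the second sum is split by the sign of $u_jz_j$, all sums are monotone in $y$ on each half-line. Uniformity follows by using a finite grid.

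*Step 4: upper bound.* Fix $\eta\in(0,1)$ and let $T=S_{(1+\eta)\tau}$. For large $K$ and $L$ we have $T\subseteq T_L$ and, with probability tending to one, $T\in\mathcal S_K$. By (11) and (13),
$$v(T)=(1+\eta)^3v^*+o_P(v_0),\qquad x_T^\top u_T=(1+\eta)^2\theta v_0+o_P(v_0).$$
By (12), Lemma 1(b) applies, with $2B$ for $B$, to the vector $\operatorname{sign}(\theta)u$, the target $|\theta|v_0$ and $R=\eta|\theta|v_0$. Here $\|x_T\|\|u_T\|=O_P(v_0)$ and $\max_T|x_ju_j|\le2|\tau|\Delta^2$. We obtain $S\subseteq T$ with $M(S)-\theta v_0=O_P(\Delta^2)$.

By (B2), the first term of (8) is $o_P(v_0)$ for this $S$, and $v(S)\le v(T)$. As $\eta$ is arbitrary, $\min_SF(S)\le v^*+o_P(v_0)$.

*Step 5: lower bound.* Let $S$ be a near-minimizer. By Step 4, $F(S)\le v^*+o_P(v_0)$. By (9), $S\in\mathcal S_K$ for large $K$. By (8) and (B2), $M(S)=\theta v_0+o_P(v_0)$.

Split $S$ into $A=S\cap T_L$ and $A'=S\setminus T_L$. Applying (11) to $x_A$ gives
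$$v(S)\ge\|x_A\|^2+\|x_{A'}\|^2/(2B)-o_P(v_0).$$
On $A'$ we have $|u_j|<|x_j|/L$. Take $L\ge4B|\tau|$ and put $\ell_j=x_j(\tau u_j-x_j)$. Then (12) yields
$$\tau M(S)-v(S)\le\sum_{j\in A}\ell_j-\frac{\|x_{A'}\|^2}{4B}+o_P(v_0).$$
Now $\ell_j>0$ exactly on $S_\tau$, and $\sum_{S_\tau}\ell_j=\tau\theta v_0-v^*+o_P(v_0)$ by (13). Therefore
$$v(S)\ge v^*+\sum_{j\in A\triangle S_\tau}|\ell_j|+\frac{\|x_{A'}\|^2}{4B}-o_P(v_0). \tag{14}$$
This proves (3). It also shows that the first term of (8) and the two middle terms of (14) are $o_P(v_0)$. The statement about $a_{\hat S}^\top m$ follows.

*Step 6: the selected weights.* Fix $\eta\in(0,1/2)$. If $|\tau u_j-x_j|\ge\eta|x_j|$, then $x_j^2\le|\ell_j|/\eta$. All other indices lie in $S_{\tau/(1-\eta)}\setminus S_{\tau/(1+\eta)}$. By (13), their $x_j^2$ sum to $O(\eta)v_0+o_P(v_0)$. With (14), this gives
$$\|x_{S\triangle S_\tau}\|^2=o_P(v_0).$$
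Moreover $\|(G_S-I)x_S\|=o_P(\sqrt{v_0})$, by (11) and the bound on $x_{A'}$. Using (10) and then (13),
$$x_S^\top G_S^{-1}z_S=\sum_{j\in S_\tau}x_jz_j+o_P(v_0)=\theta\sum_ju_j|u_j|z_j+o_P(v_0).$$
Since $a_S^\top h=x_S^\top G_S^{-1}d_S$, multiplication by $\|d\|_3/v_0^{1/3}$ gives (4). □

### 8.3 Proofs for Theorems 3 and 4

*Proof of Lemma 3.* Fix a large $K$ and put $r=Kn/q$.

*Step 1: a small polytope around $a$.* This step is a version, for fixed normal vectors, of the radius bounds of Powell and Whitehouse (2016).

Let $y_j=x_j-X_j^\top a$. By (i) and independent thinning, there are independent $\chi_j\in\{-1,0,1\}$, $j\in J_1$, such that $\mathrm P(\chi_j=1)=\mathrm P(\chi_j=-1)=\alpha r$ and $0<\chi_jy_j\le r$ whenever $\chi_j\ne0$.

For a unit vector $e$, let $N(e)=\#\{j\in J_1:\chi_jX_j^\top e\ge\alpha\}$. By (iii), $\mathrm EN(e)\ge\alpha^2Kn$. The expected number of nonzero $\chi_j$ is at most $2Kn$, so (6) gives $\mathrm E\sup_e|N(e)-\mathrm EN(e)|\le Cn\sqrt K$. Thus $N(e)\ge1$ for all $e$, except with probability at most $C/(\alpha^2\sqrt K)$.

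On this event consider
$$Q=\{a':\chi_j(X_j^\top a'-x_j)\le0\text{ for all }j\in J_1\}.$$
It contains $a$. If $a+Re\in Q$ with $R\geq0$, an index counted by $N(e)$ gives $R\alpha\le r$. Hence $Q$ lies within distance $r/\alpha$ of $a$.

Choose a vertex $a'$ of the polytope $Q\cap\{a':u^\top a'=u^\top a\}$. At this vertex there is a set $S'\subseteq J_1$ of $n-1$ linearly independent columns with $X_j^\top a'=x_j$. Let $e$ be a unit vector orthogonal to them.

*Step 2: the last variable.* The $x_j$, $j\in J_2$, are independent of $(a',e)$. By (ii), $|X_j^\top(a'-a)|\le Kn^{3/2}/(\alpha^2q)\to0$. Consider the at least $\alpha q$ indices of $J_2$ with $|X_j^\top e|\ge\alpha$. By (i), each satisfies $|x_j-X_j^\top a'|\le\alpha K/q$ with conditional probability at least $2\alpha^2K/q$. At least one does so, except with probability at most $e^{-2\alpha^3K}$.

For such a $j$, put $S=S'\cup j$. The matrix $X_S$ is invertible, and
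$$a_S=a'+\frac{x_j-X_j^\top a'}{X_j^\top e}\,e .$$
Hence $\|a_S-a'\|\le K/q$. It follows that $\|a_S-a\|\le r/\alpha+K/q$ and $|u^\top(a_S-a)|\le K/q$. Both failure probabilities tend to zero as $K\to\infty$. □

*Proof of Theorem 3.* (a) We verify the conditions of Lemma 3 conditionally. Put $t=x^\top b$, and let $J$ omit the indices of the $\lceil q/100\rceil$ largest $|b_j|$. For $w$ supported on $J$,
$$\operatorname{Var}(w^\top x\mid X,b,t)\ge B^{-1}\min_y\|w-yb\|^2\ge\|w\|^2/(100B).$$
On an enlarged probability space we can therefore write $x_J=\xi+(100B)^{-1/2}g$. Here $g$ is standard normal and independent of $(X,b,t,\xi)$, and $\mathrm E\xi_j^2\le1$.

Delete from $J$ the indices with $|\xi_j|>R$ or $\|X_j\|>2\sqrt n$. For large fixed $R$, with arbitrarily high probability, at most $q/50$ indices are deleted and $|X_j^\top a|\le R$ for the rest. Given $(X,b,t,\xi)$, conditions (i) and (ii) then hold with some $\alpha=\alpha(R,B)$. We take $\alpha\le1/(4\sqrt B)$.

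For (iii), write $X=X'+B^{-1/2}E$, where $E$ has independent standard normal entries and is independent of $X'$. Given $X'$, the columns of $X$ are independent and $\mathrm P(|X_j^\top e|<\alpha)\le1/4$. Apply (6) to slabs, using $n=o(q)$. With probability tending to one, each half of $\{1,\dots,q\}$ contains, for every $e$, at least $q/3$ indices with $|X_j^\top e|\ge\alpha$. At least $q/4$ of these remain in $J$. Intersecting the two halves with $J$ gives $J_1$ and $J_2$, and Lemma 3 applies.

(b) Lemma 2 gives (B3) with $v_0=1$, and (9) and (10) use only (B1) and (B3). Put $d=X^\top a/n$. Its entries are $\mathcal N(0,n^{-3})$, so $\|d\|_3=O_P(q^{1/3}n^{-3/2})=o_P(1/n)$.

If $\|a_S-a\|\le\|a\|$, then $v(S)\le4$, and $S\in\mathcal S_K$ for a fixed $K$ by (9). By (10), uniformly over such $S$,
$$|a_S^\top a|=|x_S^\top G_S^{-1}d_S|=O_P(\|d\|_3)=o_P(1/n).$$
Hence $\|a_S-a\|^2\ge\|a\|^2-o_P(1/n)$. The empty model gives the matching upper bound. □

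*Proof of Theorem 4.* We have $n\|a^*\|^2\le F^*=O_P(1)$. If $m=0$, the empty model attains $F^*$. Otherwise apply Lemma 3, as in the preceding proof, with $a=a^*$ and $u=m/\|m\|$. By (5),
$$\min_SF(S)-F^*=O_P(n^3/q^2+n\|m\|^2/q^2)=O_P(n^3/q^2).$$

For a near-minimizer, put $e=a_{\hat S}-a^*$. By (5), both $\|e\|$ and $e^\top m$ are $o_P(n^{-1/2})$. Now
$$\hat\mu_{\hat S}-a^{*\top}Y=e^\top m+e^\top X(\gamma-\tilde\gamma)+e^\top\epsilon,$$
and only the last term remains to be bounded.

Let $e_i$ be the vector $e$ computed from the pilot $g_i(X,P_iY)$. Given $(X,x)$, it is independent of $(I-P_i)\epsilon$. Gaussian tail bounds and a union bound give, uniformly in $i$,
$$|e_i^\top(I-P_i)\epsilon|\le\|e_i\|\,O_P(\sqrt D),\qquad \|P_i\epsilon\|=O_P(\sqrt D).$$
By (C2), $|e^\top\epsilon|\le\|e\|\,O_P(\sqrt D)=o_P(\sqrt{D/n})$. □

### 8.4 Proofs of the corollaries

*Proof of Corollary 1.* Take $m=X\gamma$, $t=\mu$ and $\rho=\|\gamma\|\asymp\sqrt{s/n}$, so that $t/\rho$ is standard normal. Given $m$,
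$$c=\frac{\|m\|^2}{n\rho^2}\gamma+\frac{\|m\|}{n}\Big(I-\frac{\gamma\gamma^\top}{\rho^2}\Big)Z,\qquad Z\sim\mathcal N_q(0,I).$$
Thus $c=\{1+o_P(1)\}\gamma+\{1+o_P(1)\}\rho Z/\sqrt n$, with scalar factors. As $s=o(n)$, the second term is negligible in $\ell_3$ norm on $S_0$. Hence
$$\|c\|_3^3=\{1+o_P(1)\}(\|\gamma\|_3^3+\nu q\rho^3n^{-3/2}),\qquad \|c\|_\infty=O_P(\log s/\sqrt n).$$

It follows that $v_0$ has order $\min(s^{1/4},n^{3/4}q^{-1/2})$ and that $\Delta=O_P(v_0\log s/\sqrt s)$. Since $n\rho^2\asymp s$, condition (B2) holds. If $q=o(n^{3/2})$, then $q^2v_0=O_P(q^{3/2}n^{3/4})=o_P(n^3)$, and Lemma 2 and Theorem 2 give the first formula. The second follows from Theorem 4, since $F^*=\{1+o_P(1)\}\mu^2/\rho^2$.

By passing to subsequences, it remains to find the order when $q/n^{3/2}$ is bounded away from zero. The minimum is at least $F^*$. Restricting the search to about $n^{3/2}/L$ covariates that include $S_0$ bounds it by $O_P(\sqrt L)$, for arbitrarily slowly diverging $L$. It is therefore $O_P(1)$.

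Gaussian $\delta_j$ satisfy the conditions on $\delta$ with probability tending to one. Given $(X,x,Y)$, the variable $\sqrt n\mu$ is then normal with variance
$$x_{S_0}^\top(G_{S_0}+I)^{-1}x_{S_0}=\{1+o_P(1)\}s/2 .$$
Any interval of length $2\sqrt{\eta s}$ thus has conditional probability at most $2\sqrt\eta+o_P(1)$. □

*Proof of Corollary 2.* We first identify the Lasso by the usual primal–dual argument (Wainwright, 2009). Let $z=\operatorname{sign}(\gamma_{S_0})$, let $\hat\gamma$ be the least-squares estimator on $S_0$, and let $P$ project on the columns of $X_{S_0}$. Put $b_{S_0}=\hat\gamma-\lambda G_{S_0}^{-1}z$ and $b=0$ elsewhere.

We have $\|G_{S_0}-I\|=O_P(\sqrt{s/n})$, so $\|G_{S_0}^{-1}z-z\|=O_P(s/\sqrt n)=o_P(1)$. Moreover $\|\hat\gamma-\gamma_{S_0}\|_\infty\le\{1/2+o_P(1)\}\lambda$ and $\|\hat\gamma-\gamma_{S_0}\|_3^3=o_P(s\lambda^3)$. Hence $b_{S_0}$ has sign vector $z$ with probability tending to one, and
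$$\sum_{j\in S_0}|b_j-\lambda z_jW_j|^3=o_P(s\lambda^3). \tag{15}$$

Write $Y=m+h+(I-P)\epsilon$, with $m=Xb$ and $h=\lambda X_{S_0}G_{S_0}^{-1}z$. The residual $Y-m$ is independent of the inactive columns. As $s\lambda^2\to0$, its squared norm is $n\{1+o_P(1)\}$. Therefore $\max_{j\notin S_0}|X_j^\top(Y-m)|/n<\lambda$ with probability tending to one. On these events $b$ is the unique Lasso solution, and we may replace $\tilde\gamma$ by $b$.

Put $\rho=\|b\|$. By (15), up to factors $1+o_P(1)$,
$$\rho^2=\|m\|^2/n=\lambda^2sw_2,\qquad m^\top h/n=\lambda^2sw_1,\qquad \|h\|^2/n=\lambda^2s .$$

Suppose that $q/n^{3/2}\to\infty$. Theorem 4 applies with the single projection $P$ and $D=s$. Its factor is $(\|m\|^2+m^\top h)/(1+\|m\|^2)$, which tends to $1+w_1/w_2=1+k$. Its remainder is $o_P(\lambda\sqrt s)$.

Suppose that $q/n^{3/2}\to0$. On $S_0$ we have $c=G_{S_0}b_{S_0}$, which is within $o_P(\lambda)$ of $b_{S_0}$ in Euclidean norm, and $d=\lambda z$. Given $(m,h)$, the pairs $(c_j,d_j)$ outside $S_0$ are independent and centred normal, with $\operatorname{Var}c_j=\|m\|^2/n^2$ and $\mathrm E(d_j\mid c_j)=c_j\,m^\top h/\|m\|^2$. Put $\zeta_n=\nu q\sqrt s/n^{3/2}$. The law of large numbers gives, up to factors $1+o_P(1)$,
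$$\sum_j|c_j|^3=\lambda^3s\,(w_3+\zeta_nw_2^{3/2}),\qquad \sum_jc_j|c_j|d_j=\lambda^3s\,(w_2+\zeta_nw_1w_2^{1/2}),$$
and also $\|d\|_3=O_P(\|c\|_3)$.

As before, $v_0$ has order $\min(s^{1/4},n^{3/4}q^{-1/2})$, and Lemma 2 gives (B3). Further, $\|c\|_\infty=O_P(\lambda)$, $\Delta=O_P(v_0/\sqrt s)$ and $n\rho^2$ has order $s\log q$. Condition (B2) holds because $n\rho^2\Delta^4/v_0^3=O_P(s^{-3/4}\log q)$. Theorem 2 now gives
$$a_{\hat S}^\top(m+h)=(1+k)\,x^\top b+o_P(\rho).$$
Given $(X,x)$, the set $\hat S$ is independent of $(I-P)\epsilon$. Hence $a_{\hat S}^\top(I-P)\epsilon=O_P(\sqrt{v_0/n})=o_P(\rho)$.

In both cases $\hat\mu_{\hat S}-\mu=x^\top\{(1+k)b-\gamma\}+o_P(\lambda\sqrt s)$. Given $b$, the leading term is centred normal. By (15), its variance is
$$\lambda^2\sum_{j\in S_0}(kW_j-1)^2+o_P(\lambda^2s).$$
This gives the first limit distribution, and the same calculation with $k=0$ gives the second.

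Finally, (1) gives $v(\hat S\cap S_0)\le v(\hat S)=O_P(s^{1/4})$, and hence $\|x_{\hat S\cap S_0}\|^2=O_P(s^{1/4})$. Consequently
$$|\hat S\cap S_0|\le s^{1/2}\|x_{\hat S\cap S_0}\|^2+\#\{j\in S_0:|x_j|\le s^{-1/4}\}=O_P(s^{3/4}).\qquad\square$$
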